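\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\biboptions{authoryear}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GX}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rb}{\mathrm{b}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{How Much Imminent Supply Prediction Enlarges the Stability Region of Urban Networks: Bounds for Independent and Near-Gaussian Forecasts}
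\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability region of a signalized network consists of the demands that some controller can serve. Lin and Li proved that it grows with the ability to predict the imminent saturation flow rate (I-SFR). Their predictor reveals all I-SFRs or none, and their theorem does not say how large the gain is. This paper studies general predictors, in a model with i.i.d.\ intervals where any conflict-free set of movements may receive green. We give a necessary and sufficient condition for a refinement of a predictor to enlarge the region. When the forecasts at each intersection are independent, gains are available to all movements at once: a movement with green ratio $g$ gains at least $2g(1-g)\gamma$, where $\gamma$ is an explicit index of its own forecast. With one green window per movement and cycle, the bound rises to $2\min(g,1-g)\gamma$. For every forecast distribution, a two-phase intersection with equal splits attains this bound. For possibly correlated forecasts, the region lies between those given by the gains $\sqrt{\rho/k}\,\sigma\II(g)$ and $\sigma\II(g)$, up to the distance of the forecasts from a Gaussian vector. Here $\sigma$ is the Gaussian standard deviation, $\rho$ is the least eigenvalue of the correlation matrix, $\II$ is the Gaussian isoperimetric function, and $k$ is the largest order of a connected induced bipartite subgraph of the conflict graph. The constant $\sqrt{\rho/k}$ is optimal for every conflict graph with an edge.
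\end{abstract}

\begin{keyword}
Stability region \sep imminent saturation flow rate \sep conflict graph \sep Gaussian isoperimetry \sep BackPressure
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{S:intro}

Queues in an urban network grow when vehicles arrive faster than the intersections can discharge them. The number of vehicles that a movement can discharge in the next green interval is its imminent saturation flow rate (I-SFR). It changes with the vehicles at the head of the queue and with interference from other road users. A controller that anticipates these changes can give green to each movement when green is most productive, and can thus serve demands that would otherwise overload the network.

\citet{LL} made this idea precise through the \emph{stability region}. In their model, the predictor reveals the whole I-SFR vector with probability $\theta$ and reveals nothing otherwise. Their Theorem~1, whose proof uses independence between movements, states that the region $\DD_\theta$ increases strictly with $\theta$ and that some point of its upper frontier becomes dominated. They also show that BackPressure (BP) control can use the added capacity.

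Three questions remain. A practical predictor is partly right in every interval, so which improvements of such a predictor enlarge the region? An operator faces a particular demand, so does the frontier move there, and for all movements together? Finally, how much capacity does a measured accuracy guarantee?

This paper addresses these questions for an arbitrary conflict graph, assuming i.i.d.\ intervals and that every conflict-free set of movements is an allowable phase. By the \emph{forecast} of a movement we mean the conditional mean of its I-SFR given the predictor's output. The contributions are the following.
\begin{itemize}
\item For arbitrary dependence between movements, refining a predictor enlarges the region if and only if it changes the ratio of the forecasts of two conflicting movements with positive probability. We also bound the displacement of the frontier from below (Theorem~\ref{T:iff}).
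\item For forecasts that are independent within each intersection, and for \emph{every} feasible vector of green ratios, all movements $m$ can gain $2g_m(1-g_m)\gamma_m$ simultaneously. The index $\gamma_m$ is positive whenever the forecast of $m$ varies. If each movement has one green window per cycle, the gain is at least $2\min(g_m,1-g_m)\gamma_m$ (Theorem~\ref{T:indep}). The latter bound is attained at equal splits for every forecast distribution (Theorem~\ref{T:sharp}). The theorem of Lin and Li follows with an explicit gain (Corollary~\ref{C:theta}).
\item For possibly correlated forecasts, all movements can gain $\sqrt{\rho/k}\,\sigma_m\II(g_m)$ simultaneously, less an explicit error for non-Gaussianity (Theorem~\ref{T:gauss}). The parameter $\rho$ measures correlation, and $k$ depends only on the conflict graph. The constant $\sqrt{\rho/k}$ is optimal for every conflict graph with an edge, every $\rho$ and every split (Theorem~\ref{T:sharp}).
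\end{itemize}

Section~\ref{S:litr} discusses earlier work, and Section~\ref{S:model} sets up the model. Section~\ref{S:SR} contains the main results. Section~\ref{S:BP} turns them into guarantees for BP, Section~\ref{S:num} evaluates them on three examples, and Section~\ref{S:conc} concludes.

\section{Related Literature}
\label{S:litr}

\subsection{Stability region}
The stability region of a constrained queueing network was characterized by \citet{TE}. Its dependence on imperfect rate information has been studied for wireless systems. \citet{PET} treat multi-hop networks with uncertain channels. \citet{OMES} express the region of a downlink with an arbitrary estimator as a weighted sum of polytopes, one for each joint value of the estimates. Our Proposition~\ref{P:region} is a description of this known kind. Such descriptions are exact but implicit, and they require the joint distribution of all forecasts. That more information cannot shrink the region is an instance of the theorem of \citet{Bl}.

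\subsection{Uncertainty in SFR}
\citet{LL} introduced the dependence of the traffic stability region on I-SFR prediction. They relate $\theta$ to the frequency of correct predictions within their all-or-nothing model. For forecasts of demand, \citet{Long} report experiments in which better accuracy does not improve signal control.

The closest explicit guarantees known to us come from quantile-based wireless scheduling \citep{Park,PdV,Jin}. There each user obtains a throughput determined by its own rate distribution and time share. The rates are independent and one user is served at a time, so the conflict graph is complete. On a complete graph and at share $1/2$, Theorem~\ref{T:indep}(b) gives the same value as that scheme. An intersection, however, serves several movements together, and a favorable interval for one of them may be unfavorable for another. Our bounds quantify this effect on every conflict graph.

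Our proofs borrow several tools. Theorem~\ref{T:iff} uses the representation of a quadratic score as an average over threshold decisions \citep{Sch}. Lemma~\ref{L:swap} is the exchange argument of \citet{Ch}. Lemma~\ref{L:fourier} follows the Fourier method of \citet{Haa}; related optimal inequalities for identically distributed summands are due to \citet{Mat}. Theorem~\ref{T:gauss} rests on the Gaussian isoperimetric inequality \citep{ST,Bo}.

\subsection{BP in traffic control}
\citet{Wong} and \citet{Var} adapted BP to traffic signals, and \citet{Asif} survey its later development. It is known that weighting queues by conditional mean service rates is throughput optimal under imperfect information \citep{PET,OMES}. We use this fact to convert our geometric results into stability guarantees and claim no novelty for it.

\section{Problem description}
\label{S:model}

\subsection{Notation}
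Let $\MM$ be the finite set of movements. The \emph{conflict graph} joins two movements if they cannot have green together, which happens only within an intersection. A \emph{phase} is the indicator vector $\bm\phi\in\{0,1\}^{\MM}$ of any conflict-free set, possibly empty. The set of phases is $\bm\Phi$, and its convex hull $\GX$ is the set of green ratio vectors. The polytope $\GX$ has nonempty interior. It is also \emph{down-closed}: if $\bm g\in\GX$ and $\bm0\le\bm g'\le\bm g$, then $\bm g'\in\GX$.

The conflict graph enters our bounds through one number.

\begin{definition}[Exchange size]
The exchange size $k$ is the largest number of vertices in a connected induced bipartite subgraph of the conflict graph. We put $d=\lceil k/2\rceil$.
\end{definition}

The exchange size is at most twice the largest number of movements that one intersection can serve together, so it does not grow with the number of intersections. If all movements of an intersection conflict, it is $2$. For the standard dual-ring intersection with eight movements, it is $4$.

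\begin{lemma}
\label{L:swap}
Let $\bm\phi,\bm\phi'$ be phases, and let $P_1,\dots,P_n$ be the components of the subgraph induced by the movements on which they differ. Each $P_r$ lies in one intersection and has at most $k$ movements. Replacing $\bm\phi$ by $\bm\phi'$ on any union of these components gives a phase.
\end{lemma}
\begin{proof}
The subgraph is bipartite, with one side served only by $\bm\phi$ and the other only by $\bm\phi'$. This gives the first claim. Consider two movements served after a replacement. If they lie in different components, they do not conflict. Otherwise both are served by $\bm\phi$ or both by $\bm\phi'$.
\end{proof}

We write $\circ$ for the componentwise product, $\bm e_m$ for a unit vector, and $\bm c^+$ for the componentwise positive part of $\bm c$. \ref{Ap:not} lists the main symbols.

\subsection{Demand and queueing dynamics}
In interval $t$, let $\bm s(t)$ be the I-SFR vector, $\bm a(t)$ the exogenous arrivals and $\bm R(t)$ the turning ratio matrix. Starting from a fixed $\bm x(0)$, the queues follow the dynamics used by \citet{LL}:
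\begin{equation}
\label{E:dyn}
\bm x(t+1)=\bm x(t)-\bm q(t)+\bm R(t)\bm q(t)+\bm a(t),\qquad q_m(t)=\min\{x_m(t),s_m(t)\phi_m(t)\}.
\end{equation}
The controller chooses $\bm\phi(t)$ from the past and from the output $Y(t)$ of a \emph{predictor}. This output may be any random element, for example a biased point prediction or a vector of features.

The sequences $(\bm s(t),Y(t))$, $\bm a(t)$ and $\bm R(t)$ are i.i.d.\ in time and mutually independent. The vectors $\bm s(t)$ and $\bm a(t)$ are bounded and nonnegative, and $\overline s_m=\EE s_m>0$. The matrix $\bm R(t)$ is nonnegative with column sums at most one, and its mean $\bm R$ has spectral radius below one. With $\bm a=\EE\bm a(t)$, the demand rate vector is $\bm\lambda=(\bm I-\bm R)^{-1}\bm a$.

\begin{definition}[Forecast and stability region]
The forecast of the predictor $Y$ is $\bm\mu=\EE[\bm s\mid Y]$. Its stability region is
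\[
\DD(Y)=\big\{\EE[\bm\mu\circ\bm\psi(Y)]:\ \bm\psi\text{ is measurable with values in }\GX\big\}.
\]
\end{definition}

Proposition~\ref{P:BP} will justify the name. Without prediction, the region is $\DD_0=\{\overline{\bm s}\circ\bm g:\bm g\in\GX\}$. With perfect prediction, it is $\DD_1=\DD(\bm s)$.

\begin{proposition}
\label{P:region}
The region $\DD(Y)$ is compact, convex and down-closed, and
\begin{equation}
\label{E:h}
h_Y(\bm w):=\max_{\bm c\in\DD(Y)}\bm w\cdot\bm c=\EE\max_{\bm\phi\in\bm\Phi}\sum_m w_m\mu_m\phi_m .
\end{equation}
For $\bm c\in\RR^{\MM}$, we have $\bm c^+\in\DD(Y)$ if and only if $\bm w\cdot\bm c\le h_Y(\bm w)$ for all $\bm w\ge\bm0$.
\end{proposition}

The proof is given in \ref{Ap:region}. Following Lin and Li, a point of a region is on its \emph{precise upper frontier} if no other point of the region is at least as large in every coordinate. It is on the \emph{general upper frontier} if adding any $\epsilon>0$ to all coordinates takes it out of the region.

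\section{Changes in stability region}
\label{S:SR}

\subsection{Stability region with a refined predictor}

We say that $Y_\rb$ \emph{refines} $Y_\ra$ if $Y_\ra$ and $\bm s$ are conditionally independent given $Y_\rb$. Adding a sensor is one example, and raising $\theta$ in the model of Lin and Li is another. The two forecasts then satisfy $\bm\mu^\ra=\EE[\bm\mu^\rb\mid Y_\ra]$. For conflicting movements $i,j$, define
\begin{equation}
J_{ij}=\EE\,\frac{(\mu_i^\rb\mu_j^\ra-\mu_j^\rb\mu_i^\ra)^2}{(\mu_i^\rb+\mu_j^\rb)(\mu_i^\ra+\mu_j^\ra)^2},
\end{equation}
with $0/0=0$. Thus $J_{ij}=0$ means that the refinement almost surely preserves the ratio of the two forecasts.

\begin{theorem}
\label{T:iff}
If $Y_\rb$ refines $Y_\ra$, then $\DD(Y_\ra)\subseteq\DD(Y_\rb)$, with equality if and only if $J_{ij}=0$ for all conflicting pairs. If $J_{ij}>0$, there is a point $\bm\alpha$ on the general upper frontier of $\DD(Y_\ra)$, supported on $\{i,j\}$, such that
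\[
\bm\alpha+\tfrac12J_{ij}(\bm e_i+\bm e_j)\in\DD(Y_\rb),
\]
whereas $\bm\alpha+\delta(\bm e_i+\bm e_j)\notin\DD(Y_\ra)$ for all $\delta>0$.
\end{theorem}

\begin{proof}
Write $h_\ra,h_\rb$ for the functions in \eqref{E:h}. Jensen's inequality gives $h_\ra\le h_\rb$, and hence the inclusion. Since forecasts are nonnegative, $\mu_m^\rb=0$ almost surely on $\{\mu_m^\ra=0\}$.

\textit{Step 1: all $J_{ij}$ vanish.} Almost surely, the ratio $\mu_m^\rb/\mu_m^\ra$ is constant on each component of the subgraph induced by $\{m:\mu_m^\ra>0\}$. Fix $\bm w\ge\bm0$, and let $\bm\phi(Y_\ra)$ maximize $\sum_mw_m\mu^\ra_m\phi_m$. The maximization separates over these components, so the same phase maximizes $\sum_mw_m\mu^\rb_m\phi_m$. Conditioning on $Y_\ra$ gives $h_\rb(\bm w)=h_\ra(\bm w)$.

\textit{Step 2: some $J_{ij}$ is positive.} For either forecast, put $T=\mu_i+\mu_j$ and $p=\mu_i/T$, with $p=0$ if $T=0$. Let $\bm w_\tau=\tau\bm e_i+(1-\tau)\bm e_j$. Direct integration gives
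\[
\int_0^1\max\{\tau\mu_i,(1-\tau)\mu_j\}\,\dd\tau=\tfrac12\,T(1-p+p^2).
\]
The means of $T$ and $Tp$ are the same for both predictors. Conditioning on $Y_\ra$ also shows that $\EE[T^\rb p^\rb p^\ra]=\EE[T^\rb(p^\ra)^2]=\EE[T^\ra(p^\ra)^2]$. Therefore
\[
\int_0^1\big(h_\rb(\bm w_\tau)-h_\ra(\bm w_\tau)\big)\dd\tau
=\tfrac12\EE\big[T^\rb(p^\rb-p^\ra)^2\big]=\tfrac12J_{ij}.
\]
Choose $\tau$ at which the integrand is at least $J_{ij}/2$. Choose $\bm c\in\DD(Y_\rb)$, supported on $\{i,j\}$, with $\bm w_\tau\cdot\bm c=h_\rb(\bm w_\tau)$.

The vector $\bm c-\min(c_i,c_j)(\bm e_i+\bm e_j)$ has at most one nonzero coordinate and is at most $\overline{\bm s}$, so it lies in $\DD(Y_\ra)$. Hence there is a least $\epsilon\ge0$ for which $\bm\alpha=\bm c-\epsilon(\bm e_i+\bm e_j)$ lies in $\DD(Y_\ra)$. From $\bm w_\tau\cdot\bm\alpha\le h_\ra(\bm w_\tau)$ we get $\epsilon\ge J_{ij}/2$. Both claims about $\bm\alpha$ now follow from the minimality of $\epsilon$ and down-closedness.
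\end{proof}

\begin{example}
\label{Ex:none}
Outside the independent all-or-nothing model, higher accuracy need not add capacity. If two conflicting movements always have the same random I-SFR, then $\DD_1=\DD_0$ for this pair. Alternatively, let all I-SFRs be independent and uniform on $\{1,2,3\}$, and let the predictor report which of them equal $2$. The best probability of guessing an I-SFR rises from $1/3$ to $2/3$. Yet every forecast equals $2$, and the region is still $\DD_0$.
\end{example}

\begin{example}
\label{Ex:precise}
A larger region need not dominate any point of the old precise upper frontier. Let movement 1 conflict with two compatible movements 2 and 3. Let $\bm s$ equal $(2,1,3)$ or $(2,3,1)$ with equal probabilities. By Theorem~\ref{T:iff}, $\DD_1\ne\DD_0$. However, $2c_1+c_2+c_3\le4$ throughout $\DD_1$, and equality holds at every point $(2g,2-2g,2-2g)$ of the precise upper frontier of $\DD_0$.
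\end{example}

A guarantee along the whole frontier therefore needs some restriction on dependence. The next two subsections give such guarantees.

\subsection{Stability region with independent forecasts}

The forecasts are independent if, for instance, $Y=(Y_m)_{m\in\MM}$ and the pairs $(s_m,Y_m)$ are independent. We measure each forecast by the following index.

\begin{definition}[Forecast index]
For a bounded random variable $X$ with independent copies $X^{(1)},\dots,X^{(2d)}$, let
\[
\gamma(X)=\frac1{4d}\,\EE\Big|\sum_{r=1}^d\big(X^{(r)}-X^{(d+r)}\big)\Big| .
\]
We write $\gamma_m=\gamma(\mu_m)$ and $\beta_m=\EE(\mu_m-\overline s_m)^+$.
\end{definition}

Note that $\gamma(cX)=|c|\gamma(X)$, and that $\gamma(X)>0$ unless $X$ is constant.

\begin{definition}[Single-window vector]
A vector $\bm g\in\GX$ is single-window if each movement $m$ can be assigned an arc of length $g_m$ on a circle of length one, so that conflicting movements have disjoint arcs.
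\end{definition}

These are the green ratios of fixed-time plans with one green window per movement and cycle. On common layouts the condition is automatic, by a classical property of comparability graphs \citep{Gol}.

\begin{proposition}
\label{P:window}
Suppose the movements have a partial order in which two distinct movements are comparable exactly when they conflict. Then every $\bm g\in\GX$ is single-window.
\end{proposition}
\begin{proof}
Let $b_m$ be the largest total green ratio of a chain strictly below $m$. A chain is a set of mutually conflicting movements, so $b_m+g_m\le1$. Use the arcs $[b_m,b_m+g_m)$.
\end{proof}

This covers bipartite and complete multipartite conflict graphs. It also covers the dual-ring intersection, ordered along each ring and across the barrier.

\begin{lemma}
\label{L:fourier}
If $X_1,\dots,X_n$ are independent and bounded, and $n\le2d$, then
\[
\tfrac12\,\EE|X_1+\dots+X_n|\ge\gamma(X_1)+\dots+\gamma(X_n).
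\]
\end{lemma}
\begin{proof}
Append zeros so that $n=2d$, and let $\chi_i$ be the characteristic function of $X_i$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\dd t$ gives
\begin{equation}
\label{E:fourier}
\gamma(X_i)=\frac1{2\pi d}\int_0^\infty\frac{1-|\chi_i(t)|^{2d}}{t^2}\dd t,\qquad
\frac12\EE\Big|\sum_iX_i\Big|=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\prod_i\chi_i(t)}{t^2}\dd t .
\end{equation}
By the arithmetic--geometric mean inequality, $\operatorname{Re}\prod_i\chi_i\le\prod_i|\chi_i|\le\frac1{2d}\sum_i|\chi_i|^{2d}$. Substitution proves the claim.
\end{proof}

The lemma does not require centered variables. This allows us to compare two phases with different mean values.

\begin{theorem}
\label{T:indep}
Suppose that the forecasts $\mu_m$ within each intersection are independent.
\begin{enumerate}
\item[(a)] For every $\bm g\in\GX$, the vector with coordinates $\overline s_mg_m+2g_m(1-g_m)\gamma_m$ belongs to $\DD(Y)$.
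\item[(b)] For every single-window $\bm g$, the vector with coordinates $\overline s_mg_m+2\min(g_m,1-g_m)\gamma_m$ belongs to $\DD(Y)$.
\item[(c)] For every $\bm c\in\DD(Y)$, there is $\bm g\in\GX$ with $c_m\le\overline s_mg_m+\beta_m$ for all $m$.
\end{enumerate}
\end{theorem}

We first improve the midpoint of two phases, and then average over pairs of phases.

\begin{proof}
\textit{Step 1.} Fix phases $\bm\phi,\bm\phi'$ and $\bm w\ge\bm0$. On each component $P_r$ of Lemma~\ref{L:swap}, select whichever of the two phases has the larger weighted forecast. The result is a phase. Since $\max(u,v)=\frac12(u+v)+\frac12|u-v|$, we obtain
\[
h_Y(\bm w)\ge\sum_mw_m\overline s_m\frac{\phi_m+\phi'_m}2+\sum_r\frac12\,\EE\Big|\sum_{m\in P_r}w_m\mu_m(\phi_m-\phi'_m)\Big| .
\]
Each inner sum has at most $k\le2d$ independent terms. By Lemma~\ref{L:fourier}, the sum over $r$ is at least $\sum_mw_m\gamma_m|\phi_m-\phi'_m|$. Proposition~\ref{P:region} now gives
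\begin{equation}
\label{E:mid}
\Big(\overline s_m\frac{\phi_m+\phi'_m}2+\gamma_m|\phi_m-\phi'_m|\Big)_{m\in\MM}\in\DD(Y).
\end{equation}

\textit{Step 2.} By convexity, the mean of \eqref{E:mid} over any random pair of phases is in $\DD(Y)$. For (a), draw $\bm\phi$ and $\bm\phi'$ independently from a distribution with mean $\bm g$. Then $\EE|\phi_m-\phi'_m|=2g_m(1-g_m)$. For (b), take a uniform point of the circle. Let $\bm\phi$ be the phase at that point, and let $\bm\phi'$ be the phase half a cycle later. Both have mean $\bm g$. An arc of length $g_m$ contains exactly one of the two points with probability $2\min(g_m,1-g_m)$.

\textit{Step 3.} For (c), write $\bm c=\EE[\bm\mu\circ\bm\psi]$ and put $\bm g=\EE\bm\psi$. Since $0\le\psi_m\le1$, we have $c_m-\overline s_mg_m=\EE[(\mu_m-\overline s_m)\psi_m]\le\beta_m$.
\end{proof}

In particular, a point $\overline{\bm s}\circ\bm g$ of $\DD_0$ is dominated as soon as one movement with a varying forecast has $0<g_m<1$. The gain guaranteed to a movement does not depend on the quality of the other forecasts.

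The next proposition relates $\gamma_m$ to accuracies that can be measured on test data. Put $\kappa_d=\binom{2d}{d}4^{-d}$, so that $\kappa_1=1/2$ and $\kappa_2=3/8$.

\begin{proposition}
\label{P:acc}
Let $\hat s_m$ be any point prediction computed from $Y$, biased or not.
\begin{enumerate}
\item[(a)] We have $\kappa_d\beta_m\le\gamma_m\le\beta_m$. The first inequality is an equality if $\mu_m$ takes two values with equal probabilities.
\item[(b)] If $\PP(\hat s_m=s_m)\ge\eta$ and $|s_m-\overline s_m|\le L'$, then $\beta_m\ge\EE(s_m-\overline s_m)^+-(1-\eta)L'$.
\item[(c)] If $s_m$ lies in an interval of length $L$ and $v=\Var s_m-\EE(\hat s_m-s_m)^2$ is positive, then
\[
\gamma_m\ge\frac{v}{2\sqrt{L^2+6(d-1)v}} .
\]
\end{enumerate}
\end{proposition}

The proof is given in \ref{Ap:acc}. By part (a), the gains in the inner and outer bounds of Theorem~\ref{T:indep} differ, for $0<g_m<1$, by a factor bounded in terms of $d$ and $g_m$ alone.

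We now return to the predictor that reveals $\bm s$ with probability $\theta$, independently of $\bm s$, and otherwise reports a failure. Its region is $\DD_\theta=\theta\DD_1+(1-\theta)\DD_0$, as in \citet{LL}. The following is a quantitative form of their Theorem~1.

\begin{corollary}
\label{C:theta}
Suppose that the I-SFRs within each intersection are independent, and let $0\le\theta_\ra<\theta_\rb\le1$. Then $\DD_{\theta_\ra}\subseteq\DD_{\theta_\rb}$. For every movement $m$ that has a conflict, some $\bm\alpha$ on the precise upper frontier of $\DD_{\theta_\ra}$ satisfies
\[
\bm\alpha+(\theta_\rb-\theta_\ra)\,\gamma(s_m)\,\bm e_m\in\DD_{\theta_\rb}.
\]
\end{corollary}
\begin{proof}
The inclusion follows from Theorem~\ref{T:iff}. Let $j$ conflict with $m$. Set $w_j\overline s_j=|\MM|$, and set $w_i\overline s_i=1$ for $i\ne j,m$. At $w_m=0$, every phase maximizing $\sum_iw_i\overline s_i\phi_i$ serves $j$ and so excludes $m$. Increase $w_m$ until a phase serving $m$ ties with the best phase excluding it. Then $\bm w$ is strictly positive. The midpoint $\bm g$ of the two phases is single-window and has $g_m=1/2$.

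Let $\bm c$ maximize $\bm w\cdot\bm c$ over $\DD_1$. The point $\bm\alpha=\theta_\ra\bm c+(1-\theta_\ra)\overline{\bm s}\circ\bm g$ maximizes the same functional over $\DD_{\theta_\ra}$, so it is on the precise upper frontier. By Theorem~\ref{T:indep}(b), $\bm c'=\overline{\bm s}\circ\bm g+\gamma(s_m)\bm e_m$ lies in $\DD_1$. The claimed point equals $\theta_\ra\bm c+(\theta_\rb-\theta_\ra)\bm c'+(1-\theta_\rb)\overline{\bm s}\circ\bm g$, which lies in $\DD_{\theta_\rb}$.
\end{proof}

\subsection{Stability region with correlated, near-Gaussian forecasts}

Theorem~\ref{T:indep} compares two phases at a time. For Gaussian fluctuations we can compare all phases at once. This removes the single-window condition, allows correlation, and gives the optimal dependence on the green ratio.

Let $N$ be the standard normal distribution function. The Gaussian isoperimetric function is $\II(g)=N'(N^{-1}(g))$, with $\II(0)=\II(1)=0$. We use the isoperimetric inequality of \citet{ST} and \citet{Bo} in the following form. If a finite union of full-dimensional polyhedra in $\RR^n$ has standard Gaussian measure $g$, then the surface integral of the standard Gaussian density over its boundary is at least $\II(g)$.

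Consider a centered Gaussian vector $\bm\zeta\in\RR^\MM$ with standard deviations $\sigma_m\ge0$, and a number $\rho\in(0,1]$ such that
\begin{equation}
\label{E:rho}
\Var(\bm v\cdot\bm\zeta)\ge\rho\sum_mv_m^2\sigma_m^2\qquad\text{for all }\bm v\in\RR^\MM .
\end{equation}
In other words, $\rho$ is at most the least eigenvalue of the correlation matrix. Independent coordinates allow $\rho=1$.

\begin{lemma}
\label{L:iso}
Under \eqref{E:rho}, for all $\bm b\in\RR^\MM$ and $\bm g\in\GX$,
\[
\EE\max_{\bm\phi\in\bm\Phi}(\bm b+\bm\zeta)\cdot\bm\phi\ \ge\ \bm b\cdot\bm g+\sqrt{\rho/k}\,\sum_m\sigma_m\II(g_m).
\]
\end{lemma}

We construct a decision rule with green ratios $\bm g$, express its gain as a sum over the boundaries between decisions, and bound these boundaries one movement at a time.

\begin{proof}
Adding independent Gaussian noise to the coordinates of $\bm\zeta$ preserves \eqref{E:rho}, because $\rho\le1$. By continuity, we may therefore assume that $\bm\zeta=\bm A\bm z$, with $\bm A$ invertible and $\bm z$ standard Gaussian. We may also assume that $\bm g$ is interior to $\GX$.

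\textit{Step 1.} Let $H(\bm b)$ be the left side of the claim. The maximizing phase $\bm\phi^*$ is almost surely unique. Hence the convex function $H$ is differentiable, with $\nabla H(\bm b)=\EE\bm\phi^*$. If $\GX$ contains the ball of radius $r>0$ around $\bm g$, Jensen's inequality gives
\[
H(\bm b)-\bm b\cdot\bm g\ge\max_{\bm\phi}\bm b\cdot(\bm\phi-\bm g)\ge r\|\bm b\|_2 .
\]
So $H(\bm b)-\bm b\cdot\bm g$ has a minimizer $\bm b^*$. From now on, $\bm\phi^*$ is the maximizing phase for $\bm b^*$. Then $\EE\bm\phi^*=\bm g$, and the minimum equals $\EE[\bm\zeta\cdot\bm\phi^*]$. It remains to bound this number from below.

\textit{Step 2.} Let $C_{\bm\phi}$ be the polyhedron of those $\bm z$ for which $\bm\phi$ maximizes $(\bm b^*+\bm A\bm z)\cdot\bm\phi$. These cells are the preimages of the normal cones at the vertices of $\GX$ under an invertible affine map. They therefore tile $\RR^\MM$, and each facet is shared by exactly two cells. Let $p(\bm\phi,\bm\phi')$ be the surface integral of the Gaussian density over $C_{\bm\phi}\cap C_{\bm\phi'}$. It is zero unless this intersection is a facet. On such a facet, the inward normal of $C_{\bm\phi}$ points along $\bm A^{\mathrm T}(\bm\phi-\bm\phi')$.

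The gradient of the Gaussian density is $-\bm z$ times the density. The divergence theorem thus gives
\[
\EE\big[\bm z\,\mathbf 1\{\bm z\in C_{\bm\phi}\}\big]=\sum_{\bm\phi'\ne\bm\phi}p(\bm\phi,\bm\phi')\frac{\bm A^{\mathrm T}(\bm\phi-\bm\phi')}{\|\bm A^{\mathrm T}(\bm\phi-\bm\phi')\|_2};
\]
there is no term at infinity, by the decay of the density. Take the inner product with $\bm A^{\mathrm T}\bm\phi$ and sum over $\bm\phi$. Combining the two terms of each unordered pair yields
\begin{equation}
\label{E:facets}
\EE[\bm\zeta\cdot\bm\phi^*]=\sum_{\{\bm\phi,\bm\phi'\}}p(\bm\phi,\bm\phi')\,\|\bm A^{\mathrm T}(\bm\phi-\bm\phi')\|_2 .
\end{equation}

\textit{Step 3.} We claim that $p(\bm\phi,\bm\phi')>0$ only if the two phases differ on at most $k$ movements. Suppose they differ on more. Then Lemma~\ref{L:swap} gives at least two components. Hence $\bm\phi'-\bm\phi=\bm v_1+\bm v_2$, where $\bm v_1,\bm v_2$ are nonzero with disjoint supports, and both $\bm\phi+\bm v_1$ and $\bm\phi+\bm v_2$ are phases. On $C_{\bm\phi}\cap C_{\bm\phi'}$, the vector $\bm y=\bm b^*+\bm A\bm z$ satisfies
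\[
\bm y\cdot\bm v_1\le0,\qquad\bm y\cdot\bm v_2\le0,\qquad\bm y\cdot(\bm v_1+\bm v_2)=0 .
\]
Both products must vanish. The intersection has codimension at least two, which proves the claim.

For each pair contributing to \eqref{E:facets}, condition \eqref{E:rho} and the Cauchy--Schwarz inequality now give
\begin{equation}
\label{E:CS}
\|\bm A^{\mathrm T}(\bm\phi-\bm\phi')\|_2\ge\Big(\rho\sum_{m:\phi_m\ne\phi'_m}\sigma_m^2\Big)^{1/2}\ge\sqrt{\rho/k}\sum_{m:\phi_m\ne\phi'_m}\sigma_m .
\end{equation}

\textit{Step 4.} Insert \eqref{E:CS} into \eqref{E:facets} and exchange the sums:
\[
\EE[\bm\zeta\cdot\bm\phi^*]\ge\sqrt{\rho/k}\,\sum_m\sigma_m\sum_{\{\bm\phi,\bm\phi'\}:\,\phi_m\ne\phi'_m}p(\bm\phi,\bm\phi').
\]
The inner sum is the Gaussian surface measure of the boundary of $\bigcup_{\bm\phi:\phi_m=1}C_{\bm\phi}$. This union has Gaussian measure $\EE\phi^*_m=g_m$. By the isoperimetric inequality, the inner sum is at least $\II(g_m)$.
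\end{proof}

Forecasts are bounded, so a varying forecast is never exactly Gaussian. The next theorem accounts for the difference.

\begin{theorem}
\label{T:gauss}
Let $Y$ be any predictor. Let $\bm\zeta$ be a centered Gaussian vector satisfying \eqref{E:rho}, coupled with $\bm\mu$ in any way, and put $\omega_m=\frac12\EE|\mu_m-\overline s_m-\zeta_m|$.
\begin{enumerate}
\item[(a)] For every $\bm g\in\GX$, the region $\DD(Y)$ contains the vector with coordinates
\[
\Big(\overline s_mg_m+\sqrt{\rho/k}\;\sigma_m\II(g_m)-\omega_m\Big)^+ .
\]
\item[(b)] For every $\bm c\in\DD(Y)$, there is $\bm g\in\GX$ with $c_m\le\overline s_mg_m+\sigma_m\II(g_m)+\omega_m$ for all $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The variable $\mu_m-\overline s_m-\zeta_m$ is centered, so its positive and negative parts both have mean $\omega_m$. Hence, for every random variable $\psi\in[0,1]$,
\begin{equation}
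\label{E:omega}
\big|\EE[(\mu_m-\overline s_m-\zeta_m)\psi]\big|\le\omega_m .
\end{equation}

For (a), fix $\bm w\ge\bm0$. Bound the maximum in \eqref{E:h} from below by its value at a phase maximizing $\sum_mw_m(\overline s_m+\zeta_m)\phi_m$. By \eqref{E:omega},
\[
h_Y(\bm w)\ge\EE\max_{\bm\phi}(\bm w\circ\overline{\bm s}+\bm w\circ\bm\zeta)\cdot\bm\phi-\sum_mw_m\omega_m .
\]
The vector $\bm w\circ\bm\zeta$ satisfies \eqref{E:rho} with standard deviations $w_m\sigma_m$. Lemma~\ref{L:iso} and Proposition~\ref{P:region} give (a).

For (b), write $\bm c=\EE[\bm\mu\circ\bm\psi]$ and put $\bm g=\EE\bm\psi$. If $0<g_m<1$, take $\tau=\sigma_mN^{-1}(1-g_m)$. Then
\[
\EE[\zeta_m\psi_m]\le\EE(\zeta_m-\tau)^++\tau g_m=\sigma_m\II(g_m).
\]
If $g_m\in\{0,1\}$, then $\EE[\zeta_m\psi_m]=0$. Now apply \eqref{E:omega}.
\end{proof}

The theorem holds for every predictor, and it is informative when $\omega_m$ is small relative to $\sigma_m$.

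\subsection{Optimality of the bounds}

\begin{theorem}
\label{T:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge1$, and let the conflict graph be complete bipartite with $d$ movements on each side. For i.i.d.\ forecasts with any distribution, the vector in Theorem~\ref{T:indep}(b) with all $g_m=1/2$ is on the precise upper frontier of $\DD(Y)$.
\item[(b)] On every conflict graph with even $k$, Theorem~\ref{T:indep}(b) becomes false if the factor $2$ is increased.
\item[(c)] Fix a conflict graph with an edge, $\rho\in(0,1]$ and $g_0\in(0,1)$. Theorem~\ref{T:gauss}(a) becomes false if $\sqrt{\rho/k}$ is increased, even when the entries of $\bm g$ are restricted to $\{0,g_0,1-g_0\}$.
\end{enumerate}
\end{theorem}

The proof is given in \ref{Ap:sharp}. By part (c), the best constant in Theorem~\ref{T:gauss}(a) depends on the layout through $k$ and nothing else. By part (a), the constant in Theorem~\ref{T:indep}(a) can at most be doubled. We do not know whether Theorem~\ref{T:indep}(b) extends to vectors that are not single-window.

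\section{Network control and stability}
\label{S:BP}

\subsection{BP control with predicted I-SFR}
The controller need not compute any of the rules used in Section~\ref{S:SR}. It suffices to run BP with the forecast:
\begin{equation}
\label{E:BP}
\bm\phi(t)\in\arg\max_{\bm\phi\in\bm\Phi}\sum_mw_m(t)\mu_m(t)\phi_m,\qquad\bm w(t)=(\bm I-\bm R)^{\mathrm T}\bm x(t).
\end{equation}
The maximization separates over intersections. The following standard statement is proved in \ref{Ap:BP} by the usual drift argument \citep{Neely}.

\begin{proposition}
\label{P:BP}
If some policy achieves $\liminf_{T\to\infty}\EE\|\bm x(T)\|_1/T=0$, then $\bm\lambda\in\DD(Y)$. Conversely, if $(\bm I-\bm R)^{-1}(\bm a+\epsilon\bm1)\in\DD(Y)$ for some $\epsilon>0$, then \eqref{E:BP} is strongly stable, with
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE\|\bm x(t)\|_1\le\frac K\epsilon .
\]
Here $K$ depends only on $|\MM|$ and the bounds on $\bm s(t)$ and $\bm a(t)$.
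\end{proposition}

\subsection{Reserve demand}
The largest such $\epsilon$ is the \emph{reserve demand} of Lin and Li. They compute it by a linear program with variables for every joint I-SFR value. Our theorems bound it explicitly.

\begin{corollary}
\label{C:reserve}
Let $\bm c$ be a vector supplied by Theorem~\ref{T:indep}(a), \ref{T:indep}(b) or \ref{T:gauss}(a), under the hypotheses of that statement. If $\lambda_m<c_m$ for all $m$, then \eqref{E:BP} is strongly stable, and the reserve demand is at least
\[
\epsilon=\frac{\min_m(c_m-\lambda_m)}{\|(\bm I-\bm R)^{-1}\bm1\|_\infty}.
\]
\end{corollary}
\begin{proof}
We have $\bm0\le(\bm I-\bm R)^{-1}(\bm a+\epsilon\bm1)\le\bm c$, and $\DD(Y)$ is down-closed.
\end{proof}

For example, suppose the forecasts are independent and all of them vary. Then BP strongly stabilizes every demand $\overline{\bm s}\circ\bm g\in\DD_0$ with all $g_m\in(0,1)$, including those on the frontier of $\DD_0$.

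\section{Numerical examples}
\label{S:num}

This section evaluates the bounds by direct calculation.

\subsection{Two conflicting movements}
In Example~1 of \citet{LL}, two independent I-SFRs take values in $\{1,2\}$ and have means $1.7$ and $1.5$. Here $d=1$, and perfect prediction gives $\gamma_1=0.105$ and $\gamma_2=0.125$. At equal splits, Theorem~\ref{T:indep}(b) moves the capacity vector from $(0.85,0.75)$ to $(0.955,0.875)$. The total rises from $1.60$ to $1.83$, while the largest total in $\DD_1$ is $\EE\max(s_1,s_2)=1.85$.

\subsection{Two intersections with an unknown error pattern}
In Example~4 of the same paper, each of eight I-SFRs equals $3$ or $4$ with equal probabilities. The conflicting pairs are $(1,3)$, $(1,4)$, $(2,4)$, $(5,7)$, $(5,8)$ and $(6,8)$, so $d=2$. The demand is
\[
\bm\lambda=\big(2,\ 1,\ \tfrac{10}{19},\ \tfrac{30}{19},\ 1.6,\ 1,\ \tfrac{48}{95},\ \tfrac{192}{95}\big).
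\]
It lies outside $\DD_0$, since $\lambda_5+\lambda_8>3.5$.

Let $Y=\hat{\bm s}$, where the pairs $(s_m,\hat s_m)$ are independent and each prediction is correct with probability at least $0.88$. Proposition~\ref{P:acc} gives $\beta_m\ge0.19$ and $\gamma_m\ge0.07125$. Assign green ratio $0.56$ to movements $1,2,7,8$ and $0.44$ to the others. Theorem~\ref{T:indep}(b) yields capacities of at least $2.0227$ and $1.6027$, respectively, and these exceed all eight demands. Hence \eqref{E:BP} stabilizes the network for every such predictor, whatever its bias.

\subsection{A dual-ring intersection}
Let all eight movements have mean I-SFR $\overline s$. Let the forecasts be jointly Gaussian with standard deviation $\sigma=0.15\,\overline s$, clipped at four standard deviations. Then $k=4$ and $\omega_m<10^{-5}\sigma$. Without prediction, the largest demand common to all movements is $\overline s/4$.

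Since $\II(1/4)\approx0.3178$, Theorem~\ref{T:gauss}(a) raises this demand by at least $9.5\%$ for independent forecasts. It raises it by at least $6.7\%$ for any correlation matrix with least eigenvalue at least $1/2$. In the other direction, four movements conflict mutually, so one of them has $g_m\le1/4$. Theorem~\ref{T:gauss}(b) then shows that no controller gains more than $19.1\%$.

\section{Conclusion and outlook}
\label{S:conc}

A refined I-SFR predictor enlarges the stability region exactly when it changes the relative forecasts of conflicting movements. For independent forecasts, we obtained simultaneous gains for all movements at every feasible green ratio vector, and bounded them through measured accuracy. For near-Gaussian forecasts, possibly correlated, we obtained a guarantee whose constant is optimal on every conflict graph with an edge. BP with conditional mean forecasts stabilizes all demands strictly below these capacities.

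For general independent forecasts and green ratios that are not single-window, a factor of at most two in the constant remains open. The model also assumes i.i.d.\ intervals, unlimited storage and no switching loss. Extending the bounds to switching losses is a natural next step, because acting on a forecast may require frequent phase changes.

\appendix

\section{Table of notations}
\label{Ap:not}
\begin{center}
\begin{tabular}{cp{0.72\linewidth}}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\MM$, $\bm\Phi$, $\GX$ & movements, phases, green ratio vectors\\
$k$, $d$, $\kappa_d$ & exchange size, $\lceil k/2\rceil$, $\binom{2d}{d}4^{-d}$\\
$\bm s$, $\overline{\bm s}$ & I-SFR vector and its mean\\
$Y$, $\bm\mu$, $\hat s_m$ & predictor output, forecast $\EE[\bm s\mid Y]$, point prediction\\
$\bm x$, $\bm a$, $\bm R$, $\bm\lambda$ & queues, arrival rates, turning ratios, demand rates\\
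$\DD(Y)$, $h_Y$ & stability region and its support function\\
$J_{ij}$ & change in the relative forecasts of a conflicting pair\\
$\gamma_m$, $\beta_m$ & forecast index, $\EE(\mu_m-\overline s_m)^+$\\
$\bm\zeta$, $\sigma_m$, $\rho$, $\omega_m$ & Gaussian vector, its standard deviations, correlation parameter, approximation error\\
$N$, $\II$ & normal distribution function, Gaussian isoperimetric function\\
\hline
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{P:region}}
\label{Ap:region}
The $\GX$-valued functions of $Y$ form a closed, bounded and convex subset of $L^2$, which is weakly compact. The region is its image under a continuous linear map, so it is compact and convex. Multiplying the coordinates of $\bm\psi$ by constants in $[0,1]$ shows that it is down-closed. Maximizing separately for each value of $Y$ gives \eqref{E:h}.

If $\bm c^+\in\DD(Y)$ and $\bm w\ge\bm0$, then $\bm w\cdot\bm c\le\bm w\cdot\bm c^+\le h_Y(\bm w)$. Conversely, suppose the inequalities hold, and let $\bm v\in\RR^\MM$. Put $w_m=v_m^+\mathbf1\{c_m>0\}$. Since subsets of phases are phases,
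\[
\bm v\cdot\bm c^+\le\bm w\cdot\bm c\le h_Y(\bm w)\le h_Y(\bm v^+)=h_Y(\bm v).
\]
The separation theorem gives $\bm c^+\in\DD(Y)$. \qed

\subsection{Proof of Proposition~\ref{P:acc}}
\label{Ap:acc}
We omit the subscript $m$.

(a) The triangle inequality gives $\gamma\le\frac{2d}{4d}\EE|\mu-\overline s|=\beta$. For the lower bound, assume that $\mu$ is not constant. Replace $\mu$ by its conditional mean given $\mathbf1\{\mu>\overline s\}$. This preserves $\beta$ and, by Jensen's inequality, does not increase $\gamma$. The new variable takes two values at some distance $\ell$, with probabilities $q$ and $1-q$. With $r=4q(1-q)$, we have
\[
\beta=r\ell/4,\qquad|\chi(t)|^2=1-r\sin^2(\ell t/2).
\]
For $y\in[0,1]$, the function $r\mapsto1-(1-ry)^d$ is concave on $[0,1]$ and vanishes at $0$. By \eqref{E:fourier}, $\gamma$ is therefore at least $r$ times its value for $q=1/2$ and the same $\ell$. A sum of $2d$ independent uniform signs has mean absolute value $2d\kappa_d$, so that value is $\frac1{4d}\cdot\frac\ell2\cdot2d\kappa_d=\ell\kappa_d/4$. Thus $\gamma\ge\kappa_d\beta$, with equality in the stated case.

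(b) Since $\hat s$ is a function of $Y$,
\[
\beta\ge\EE[(\mu-\overline s)\mathbf1\{\hat s>\overline s\}]=\EE[(s-\overline s)\mathbf1\{\hat s>\overline s\}].
\]
The last integrand equals $(s-\overline s)^+$ when $\hat s=s$. Otherwise it is at least $(s-\overline s)^+-|s-\overline s|$.

(c) Put $u=\Var\mu$. The conditional mean minimizes the mean squared error, so $u\ge v$. Let $S=\sum_{r=1}^d(\mu^{(r)}-\mu^{(d+r)})$. Its terms are independent and symmetric, have variance $2u$, and are at most $L$ in absolute value. Hence
\[
\EE S^2=2du,\qquad\EE S^4\le2duL^2+12d(d-1)u^2 .
\]
H\"older's inequality gives
\[
4d\gamma=\EE|S|\ge\frac{(\EE S^2)^{3/2}}{(\EE S^4)^{1/2}}\ge\frac{2du}{\sqrt{L^2+6(d-1)u}} .
\]
The right side increases with $u$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{T:sharp}}
\label{Ap:sharp}
(a) Here $k=2d$. Let $S_1,S_2$ be the sums of the forecasts on the two sides, and let $\overline s,\gamma$ be the common mean and index. Then
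\[
h_Y(\bm1)=\EE\max(S_1,S_2)=d\,\overline s+\tfrac12\EE|S_1-S_2|=2d\,(\overline s/2+\gamma).
\]
The vector in Theorem~\ref{T:indep}(b) attains this value, so it is not dominated.

\smallskip
Parts (b) and (c) share a construction. Take a connected induced bipartite subgraph with $k\ge2$ vertices, sides $V_1,V_2$ and $n$ edges. Put $V=V_1\cup V_2$. Let $\deg(m)$ be the degree of $m$ in this subgraph. The total degree of a conflict-free subset of $V$ is the number of edges that it touches. It equals $n$ only if the complement in $V$ is also conflict-free. By connectedness, this happens only for $V_1$ and $V_2$.

Let $\xi_m$, $m\in V$, be centered random variables with $|\xi_m|\le B$. Fix $m_0\in V_1$, $\tau\in\RR$ and $0<\varepsilon<1/(kB+|\tau|)$. Set $Y=\bm s$, where
\[
s_m=\deg(m)+\varepsilon\big(\xi_m+\tau\mathbf1\{m=m_0\}\big)\quad(m\in V),\qquad s_m=1\quad(m\notin V).
\]
These I-SFRs are bounded and positive. Let $\bm w$ be the indicator of $V$, and let $\bm v\in\RR^V$ equal $1$ on $V_1$ and $-1$ on $V_2$. The perturbation changes the difference between the values of two subsets of $V$ by less than one. The maximum in \eqref{E:h} is therefore attained at $V_1$ or $V_2$, and
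\begin{equation}
\label{E:ex}
h_Y(\bm w)=n+\varepsilon\,\EE(\tau+\bm v\cdot\bm\xi)^+ .
\end{equation}
Let $\bm g$ equal $g_0$ on $V_1$, $1-g_0$ on $V_2$, and $0$ elsewhere. This vector is single-window, and
\begin{equation}
\label{E:base}
\sum_{m\in V}\overline s_mg_m=n+\varepsilon\tau g_0 .
\end{equation}

(b) Take $\tau=0$, $g_0=1/2$ and independent uniform signs $\xi_m$. Since $k=2d$, every $m\in V$ has the index $\gamma=\frac\varepsilon{2k}\EE|\bm v\cdot\bm\xi|>0$. By \eqref{E:ex}, $h_Y(\bm w)=n+k\gamma$. By \eqref{E:base}, the vector in Theorem~\ref{T:indep}(b) attains this value. Any larger factor takes it out of $\DD(Y)$.

(c) Put $u=(1-\rho)/(k-1)$. Let $\bm Z\in\RR^V$ be centered Gaussian with covariance $(1+u)\bm I-u\bm v\bm v^{\mathrm T}$. This matrix has unit diagonal and least eigenvalue $\rho$, and $\Var(\bm v\cdot\bm Z)=k\rho$. Let $\xi_m$ be $Z_m$ clipped to $[-B,B]$, and put $\delta=\EE|Z_m-\xi_m|$. Then $\delta\to0$ as $B\to\infty$.

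Take $\bm\zeta=\varepsilon\bm Z$ on $V$ and $\zeta_m=0$ elsewhere. Condition \eqref{E:rho} holds, and $\sigma_m=\varepsilon$ and $\omega_m=\varepsilon\delta/2$ on $V$. With $\tau=\sqrt{k\rho}\,N^{-1}(g_0)$, we have $\EE(\tau+\bm v\cdot\bm Z)^+=\tau g_0+\sqrt{k\rho}\,\II(g_0)$. Hence \eqref{E:ex} gives
\[
h_Y(\bm w)\le n+\varepsilon\tau g_0+\varepsilon k\big(\sqrt{\rho/k}\,\II(g_0)+\delta\big).
\]
Suppose that Theorem~\ref{T:gauss}(a) held with a constant $C$ in place of $\sqrt{\rho/k}$. Since $\II(1-g_0)=\II(g_0)$, equation \eqref{E:base} would give
\[
h_Y(\bm w)\ge n+\varepsilon\tau g_0+\varepsilon k\big(C\,\II(g_0)-\delta/2\big).
\]
Thus $(C-\sqrt{\rho/k})\,\II(g_0)\le3\delta/2$ for every $B$, which forces $C\le\sqrt{\rho/k}$. \qed

\subsection{Proof of Proposition~\ref{P:BP}}
\label{Ap:BP}
Under any policy, $\bm\phi(t)$ and $\bm s(t)$ are conditionally independent given $Y(t)$. Hence
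\[
\bm0\le\EE\bm q(t)\le\EE\big[\bm\mu(t)\circ\EE[\bm\phi(t)\mid Y(t)]\big],
\]
and so $\EE\bm q(t)\in\DD(Y)$. Summing \eqref{E:dyn} gives
\[
\frac1T\sum_{t=0}^{T-1}\EE\bm q(t)=\bm\lambda-(\bm I-\bm R)^{-1}\frac{\EE\bm x(T)-\bm x(0)}T .
\]
The first claim follows because $\DD(Y)$ is closed and convex.

For the second claim, put $\bm u=\bm s(t)\circ\bm\phi(t)$ and $\bm y=\bm a(t)+\bm R(t)\bm u$. Then $x_m(t+1)\le(x_m(t)-u_m)^++y_m$, and therefore
\[
x_m(t+1)^2\le x_m(t)^2+u_m^2+y_m^2-2x_m(t)(u_m-y_m).
\]
Let $K$ be a deterministic bound on $\frac12\sum_m(u_m^2+y_m^2)$. Under \eqref{E:BP}, we have $\EE[\bm w(t)\cdot\bm u\mid\bm x(t)]=h_Y(\bm w(t))$. Thus
\[
\tfrac12\EE\big[\|\bm x(t+1)\|_2^2-\|\bm x(t)\|_2^2\ \big|\ \bm x(t)\big]\le K+\bm x(t)\cdot\bm a-h_Y(\bm w(t)).
\]
By assumption,
\[
h_Y(\bm w(t))\ge\bm w(t)\cdot(\bm I-\bm R)^{-1}(\bm a+\epsilon\bm1)=\bm x(t)\cdot(\bm a+\epsilon\bm1).
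\]
The drift is therefore at most $K-\epsilon\|\bm x(t)\|_1$. Taking expectations and summing over $t$ completes the proof. \qed

\end{document}
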